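# Optimal Orders for the Recovery Window and Basin of the Subspace-Constrained Tyler's Estimator in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerman and Zhang proved that the subspace-constrained Tyler's estimator (STE), started from Tyler's M-estimator (TME), recovers a planted subspace when the dimension-scaled signal-to-noise ratio $\delta$ lies in some window below one. We determine the worst-case width of this window up to an absolute constant. The setting is their large-sample Gaussian model in codimension at least three, and the worst case is over dimensions and covariances. For shrinkage parameter $\gamma$ and outlier condition number $\kappa\ge50$, the width has order $(1-\gamma)/\kappa^2$, regardless of the inlier condition number $\kappa_{\rm in}$. Just outside the window, we give high-dimensional examples in which TME has angular error $O(1/\kappa)$ and STE turns it into an error of $\arcsin\sqrt{2/3}-O(1/\kappa)$, about $55^\circ$. For $\gamma<\delta<1$ and $\kappa\ge400$, we also show that the worst-case basin radius of STE has order $\sqrt{\delta(\delta-\gamma)}/(\kappa\sqrt{\kappa_{\rm in}})$. An example with fixed dimensions and covariances shows that the order $\delta$ of the certified radius is optimal, which answers a question of Lerman and Zhang.

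## 1 Introduction

In noiseless robust subspace recovery, $n_1$ inliers lie on an unknown $d$-dimensional subspace $L_*\subset\mathbb R^D$ and are mixed with $n_0$ outliers. The difficulty of finding $L_*$ is measured by the dimension-scaled signal-to-noise ratio
$$\delta_N=\frac{n_1/d}{n_0/(D-d)},\qquad N=n_0+n_1.$$
Under a density condition, TME [1] finds $L_*$ when $\delta_N\ge1$ [2, 3]. STE [4] is designed to go below this threshold. After each TME step it replaces the $D-d$ smallest eigenvalues by $\gamma$ times their average.

Lerman and Zhang [5] gave two guarantees for STE in a Gaussian model. It converges from TME when the ratio is close enough to one, and it converges from every sufficiently accurate initial subspace. This paper determines how far both guarantees can be improved.

### 1.1 Previous Relevant Results

For arbitrary data, recovery below the threshold is Small Set Expansion-hard [6]. A standard tractable setting is the generalized haystack model [7]. In the version used here, inliers and outliers are centered Gaussians with covariance condition numbers $\kappa_{\rm in}$ and $\kappa$, and $\delta_N\to\delta$. We write TME+STE for STE initialized by TME.

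**Theorem 1.1** ([5, Theorem 3.7]). *Let $d\le(1-\lambda)D-2$ with $\lambda>0$, and let $0<c_0<1/2$. There is $\delta_0=\delta_0(\kappa_{\rm in},\kappa,c_0,\lambda)<1$ such that, if $\delta_0\le\delta<1$ and $c_0<\gamma<\delta_0-c_0$, then TME+STE recovers $L_*$ almost surely for all large $N$.*

The proof in [5] gives a window $1-\delta_0$ of order $\lambda c_0^2\kappa_{\rm in}^{-4}\kappa^{-9}$. The loss in each of these four parameters is discussed in [4, 5], where the dependence on $\lambda$ is suspected to be unnecessary.

For an initial subspace and $\gamma=\delta/2$, the same paper certifies an angular radius of order $\delta\sqrt\lambda\,\kappa_{\rm in}^{-1}\kappa^{-3/2}$. It asks whether the order $\delta$ is optimal [5, Sections 3.5.1 and 5].

Later work treats TME itself at and near the threshold. Convergence at $\delta_N=1$ is proved in [3], and Holmes [8] finds the rate and its behavior under small perturbations. We know of no earlier counterexample that limits either guarantee for STE.

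### 1.2 Contributions

All results concern the large-sample Gaussian model with $D-d\ge3$.

We show that TME+STE can fail when $1-\delta\ge 27(1-\gamma)/(4\kappa(\kappa-34))$, for $\kappa\ge50$ and large $D$ (Theorem 3.1). It always succeeds when $1-\delta\le(1-\gamma)/(610\kappa^2)$ (Theorem 3.3 and Corollary 3.4). Thus the correct exponent of $\kappa$ is two, and $\kappa_{\rm in}$, $\lambda$ and a lower bound on $\gamma$ play no role.

The same construction shows that the order $\delta$ of the basin is optimal (Theorem 3.2). For $\kappa\ge400$ we obtain the worst-case radius in all four parameters $\delta,\gamma,\kappa,\kappa_{\rm in}$, up to an absolute constant. For isotropic inliers, as $D\to\infty$ and then $\kappa\to\infty$, we identify the leading constant of the radius, and of the window when $d=1$ (Proposition 3.5).

From [5] we take the splitting of an iterate into inlier and outlier parts, the use of a Schur complement, and the local convergence theorem. Our main new tools are a region that STE cannot leave and a trace estimate that removes $\kappa_{\rm in}$. The latter starts from the quantity that Holmes [8] calls the leverage deficit.

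### 1.3 The Inlier–Outlier Model and Notation

Put $q=D-d$ and assume $q\ge3$. Block subscripts $1$ and $2$ refer to $L_*$ and $L_*^\perp$. A $d\times d$ matrix $A$ is identified with $\operatorname{diag}(A,0)$ when it is added to a $D\times D$ matrix.

The inliers are $(z,0)$ with $z\sim\mathcal N(0,\Gamma)$, and the outliers have law $\mathcal N(0,M)$. They are initial segments of two independent i.i.d. sequences, and $\delta_N\to\delta\in(0,1)$. The algorithms ignore the lengths of the data points. We may therefore scale $\Gamma\succ0$ and $M\succ0$ to have smallest eigenvalue one, so that $\kappa_{\rm in}=\|\Gamma\|$ and $\kappa=\|M\|$.

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For $Z\succeq0$, let $\bar\sigma(Z)$ be the mean of its $q$ smallest eigenvalues. Ky Fan's principle gives $\bar\sigma(Z)\le\operatorname{tr}(Z_{22})/q$.

For a $d$-subspace $L$, let $P_L$ be its projector. Its principal angles with $L_*$ are $\angle(L,L_*)=\theta_1(L)\ge\dots\ge\theta_d(L)$. The matrix $R_L=[P_{L^\perp}]_{11}$ has eigenvalues $\sin^2\theta_j(L)$, of which at most $\min(d,q)$ are nonzero.

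### 1.4 Structure of the Paper

Section 2 recalls the algorithms and the facts that we cite. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes. The auxiliary lemmas are proved in Appendix A.

## 2 Brief Review of TME and STE

TME is a positive definite solution of $\Sigma=\frac DN\sum_i x_ix_i^\top/(x_i^\top\Sigma^{-1}x_i)$.

STE has a parameter $0<\gamma<1$ and starts from $\Sigma^{(0)}\succ0$. At step $k$ it forms
$$Z^{(k)}\propto\sum_i\frac{x_ix_i^\top}{x_i^\top(\Sigma^{(k-1)})^{-1}x_i}.$$
It obtains $\Sigma^{(k)}$ by replacing the $q$ smallest eigenvalues of $Z^{(k)}$ by $\gamma\bar\sigma(Z^{(k)})$. Its estimate $L^{(k)}$ is spanned by $d$ leading eigenvectors, and our results hold however ties are broken. A candidate subspace $\hat L$ is turned into an initialization by
$$\Sigma^{(0)}=P_{\hat L}+\alpha I,\qquad\alpha>0.\tag{1}$$

We say that STE *succeeds* if, almost surely for all large $N$, $L^{(k)}\to L_*$ linearly as $k\to\infty$. It *fails* if, almost surely for all large $N$, $\liminf_k\angle(L^{(k)},L_*)>0$. The model, $\gamma$, $\hat L$ and $\alpha$ are fixed before $N$ grows.

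The local theory of [5] uses the condition number $\kappa_{{\rm in},*}$ of the TME of the inliers in $L_*$, the statistics
$$\mathcal A=\frac q{n_0}\Big\|\sum_{\rm outliers}\frac{xx^\top}{\|P_{L_*^\perp}x\|^2}\Big\|,\qquad \mathcal R=\frac{n_0\mathcal A/q}{\bar\sigma\big(\sum_i x_ix_i^\top/\|x_i\|^2\big)},$$
and the ratios $\kappa_1(\Sigma)=1/(\|[\Sigma^{-1}]_{11}\|\,\|\Sigma_{22}\|)$ and $\kappa_2(\Sigma)=\|\Sigma_{22}\|/\sigma_D(\Sigma)\ge1$.

**Theorem 2.1** ([5, Theorem 3.1]). *Suppose that $\delta_N>\gamma$ and that $\kappa_{{\rm in},*}$, $\mathcal A$ and $\mathcal R$ exist and are finite. Then $L^{(k)}\to L_*$ linearly if $\Sigma^{(0)}$ satisfies*
$$\kappa_1\ge\frac{30\delta_N-2\gamma}{\delta_N-\gamma}\cdot\frac{\kappa_{{\rm in},*}\mathcal A}{\delta_N}\Big(\frac{\mathcal A}{\delta_N-\gamma}+\frac{\kappa_2\mathcal R}{\gamma}(1+\kappa_{{\rm in},*})\Big).\tag{2}$$

We also use the following facts about our model from [5, Section 4.3 and Appendix A.4], which rely on [9]. The population TME exists and is unique up to scale. Almost surely, the normalized empirical TME exists for large $N$ and converges to it. Moreover, $\kappa_{{\rm in},*}\to\kappa_{\rm in}$, and $\mathcal A$ and $\mathcal R$ have finite limits, with $\lim\mathcal A\le3\kappa$.

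## 3 Statement and Discussion of the Results

### 3.1 The Tilted Model

Let $q\ge d$, and let $F\in\mathbb R^{q\times d}$ have orthonormal columns. The *tilted model* with angle $\varphi$ has outlier covariance
$$M=I+(\kappa-1)P_{L_\dagger},\qquad L_\dagger=\{(y\cos\varphi,\ Fy\sin\varphi):y\in\mathbb R^d\}.$$

**Intuition.** Take $\Gamma=I$ and $D$ large, and put $c=(\kappa-1)\sin\varphi\cos\varphi$. Then $Z^{(k)}\approx M+sP_{L_*}$ for a scalar $s$. For large $s$, the leading subspace has error about $c/s$.

The outliers have variance of order $\kappa$ in the directions of this error, so TME barely penalizes it. STE resets that variance to about $\gamma$, and the inliers lose weight:
$$s\ \longmapsto\ \frac{\delta}{\gamma/s+c^2/s^2}.$$
Hence $s$ grows only if $s>c^2/(\delta-\gamma)$. TME supplies $s\approx1/((1-\delta)\sin^2\varphi)$. The worst angle therefore maximizes $\sin^4\varphi\cos^2\varphi$, whose maximum is $4/27$.

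### 3.2 Failure of STE

**Theorem 3.1.** *Let $d\ge1$, $\kappa\ge50$, $0<\gamma<1$ and*
$$1-\delta\ge\frac{27(1-\gamma)}{4\kappa(\kappa-34)}.\tag{3}$$
*Consider the tilted model with $\sin^2\varphi=2/3$, $\Gamma=I$ and $D$ sufficiently large. Almost surely, the following hold for all large $N$.*

*(a) The leading $d$-subspace of TME satisfies $\sin\angle(L_{\rm TME},L_*)\le2\kappa(1-\delta)/\delta$.*

*(b) For all large $k$, the iterates of TME+STE satisfy*
$$\sin\angle(L^{(k)},L_*)\ge\frac1{10},\qquad\sin\angle(L^{(k)},L_\dagger)\le\frac{204}{\kappa-1}.$$

For example, take $\delta=1-7/\kappa^2$ with $\kappa$ large, so that (3) holds for every $\gamma$. TME then has error $O(1/\kappa)$, and refining it by STE gives error $\arcsin\sqrt{2/3}-O(1/\kappa)$.

**Theorem 3.2.** *Consider the tilted model with $\varphi=\pi/4$ and $\kappa>1$. Use the initialization (1) with any $\alpha>0$ and any $\hat L$ whose principal angles with $L_*$ are all at least $\theta$. In each case below STE fails, with $\liminf_k\sin\angle(L^{(k)},L_*)\ge(\kappa-1)/(10\kappa)$.*

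*(a) $\Gamma=I$, $0<\gamma<1$, $q\ge200(d+2)\kappa^2/(\kappa-1)$, $100\kappa\delta\le(\kappa-1)^2$ and*
$$\sin\theta\ge\frac{3\delta}{\kappa-1}.$$

*(b) $\Gamma=I$, $\gamma<\delta$, $56\kappa\delta\le(\kappa-1)^2$, $D$ is sufficiently large and*
$$\sin^2\theta>\frac{4\delta(\delta-\gamma)}{(\kappa-1)^2-28\kappa\delta}.$$

*(c) $d\ge6$, $\Gamma=\operatorname{diag}(I_{\lfloor d/2\rfloor},\kappa_{\rm in}I_{\lceil d/2\rceil})$, $\gamma<\delta$, $\kappa\ge400$, $D$ is sufficiently large and*
$$\sin^2\theta\ge\frac{400\,\delta(\delta-\gamma)}{\kappa_{\rm in}\kappa^2}.$$

*In (b) and (c), the required size of $D$ may depend on $\theta$ and the other parameters, but not on $\alpha$.*

**On the scale of the basin.** In part (a) the dimensions and covariances stay fixed as $\delta\downarrow0$. The order $\delta$ certified in [5] is therefore optimal, even when $\kappa$ is close to one, and no choice of $\alpha$ or $\gamma$ improves it.

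**On the deterministic condition.** In part (c), let all angles equal $\theta$ and take $\alpha=\sin^2\theta=400\delta(\delta-\gamma)/(\kappa_{\rm in}\kappa^2)$. Then $\kappa_1\ge1/(4\alpha)$ and $\kappa_2=2$. So STE can fail with $\kappa_1$ at least an absolute constant times $\kappa_{{\rm in},*}\mathcal A^2/(\delta(\delta-\gamma))$. Any replacement for (2) in terms of the same quantities must retain this term.

### 3.3 Matching Recovery Guarantees

**Theorem 3.3.** *Let $q\ge3$ and $0<\gamma<\delta<1$, with arbitrary $d$, $\Gamma$ and $M$.*

*(a) TME+STE succeeds if $\ 1-\delta\le\dfrac{\delta(\delta-\gamma)}{600\kappa^2}$.*

*(b) STE initialized by (1) succeeds if $\ \sin^2\angle(\hat L,L_*)+\alpha\le\dfrac{\delta(\delta-\gamma)}{200\,\kappa_{\rm in}\kappa^2}$.*

Now fix $\gamma$, $\kappa$ and $\kappa_{\rm in}$, and consider all models with $q\ge3$ whose condition numbers are at most these values. The *window* $w$ is the supremum of those $t$ for which TME+STE succeeds in every such model with $1-t<\delta<1$. For a given $\delta$, the *radius* $r$ is the supremum of those $t$ for which, in every such model, every $\hat L$ with $\sin\angle(\hat L,L_*)<t$ succeeds for some $\alpha>0$.

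**Corollary 3.4.** *For $\kappa\ge50$, $\kappa_{\rm in}\ge1$ and $0<\gamma<1$,*
$$\frac{1-\gamma}{610\,\kappa^2}\le w\le\frac{27(1-\gamma)}{4\kappa(\kappa-34)}.$$
*For $\kappa\ge400$, $\kappa_{\rm in}\ge1$ and $0<\gamma<\delta<1$,*
$$\frac{\sqrt{\delta(\delta-\gamma)}}{15\,\kappa\sqrt{\kappa_{\rm in}}}\le r\le\frac{20\sqrt{\delta(\delta-\gamma)}}{\kappa\sqrt{\kappa_{\rm in}}}.$$

Indeed, if $1-\delta\le(1-\gamma)/(610\kappa^2)$, then $\delta(\delta-\gamma)\ge(609/610)^2(1-\gamma)$, and Theorem 3.3(a) applies. The other three bounds are Theorems 3.1, 3.3(b) and 3.2(c).

The radius tends to zero as $\kappa_{\rm in}\to\infty$, while the window does not. The reason is that TME already carries the shape of the inliers, which the initialization (1) discards.

### 3.4 Leading Constants in High Dimension

**Proposition 3.5.** *Fix $d$, $\kappa$ and $0<\gamma<\delta<1$, and let $\Gamma=I$. In each case below there is $D_0$ such that STE succeeds for all $D\ge D_0$ and all $I\preceq M\preceq\kappa I$.*

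*(a) $d=1$, the initialization is TME, and $\ 1-\delta<\dfrac{27\,\delta(\delta-\gamma)}{4\kappa(\kappa+27)}$.*

*(b) The initialization is (1) with $\sin^2\angle(\hat L,L_*)+\alpha\le u$, for a fixed $\ u<\dfrac{4\delta(\delta-\gamma)}{(\kappa-1)^2+16\kappa\delta}$.*

Compare this with Theorems 3.1 and 3.2(b), letting $D\to\infty$ and then $\kappa\to\infty$. The worst-case window for lines is $(\frac{27}4+o(1))(1-\gamma)/\kappa^2$. The worst-case radius for isotropic inliers of any fixed dimension is $(2+o(1))\sqrt{\delta(\delta-\gamma)}/\kappa$.

## 4 Proofs of the Main Results

### 4.1 Notation and Definitions

For $\Omega\succ0$ define the population inlier and outlier maps
$$\mathsf A(\Omega)=\delta d\ \mathbb E\frac{zz^\top}{z^\top\Omega_{11}z},\qquad \mathsf B(\Omega)=q\ \mathbb E\frac{xx^\top}{x^\top\Omega x},\qquad z\sim\mathcal N(0,\Gamma),\ x\sim\mathcal N(0,M).$$
Both reverse the Loewner order and are homogeneous of degree $-1$.

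Let $\mathsf A_N$ and $\mathsf B_N$ be their empirical versions, with $\delta_N$ in place of $\delta$. On a compact set of positive definite matrices, the summands are bounded and Lipschitz in $\Omega$, uniformly in the data point. By the strong law, almost surely $\mathsf A_N\to\mathsf A$ and $\mathsf B_N\to\mathsf B$ uniformly on every such set.

For $Z\succ0$ with leading eigenpairs $(\sigma_i,u_i)_{i\le d}$ spanning $L$, set
$$\Phi(Z)=\gamma\bar\sigma(Z)\sum_{i\le d}\sigma_i^{-1}u_iu_i^\top+P_{L^\perp}.$$
This matrix does not depend on the scale of $Z$, and $\Omega=\Phi(Z)$ satisfies
$$P_{L^\perp}\preceq\Omega\preceq I.\tag{4}$$
In terms of $\Omega^{(k)}\propto(\Sigma^{(k)})^{-1}$, STE reads
$$A^{(k)}=\mathsf A_N(\Omega^{(k-1)}),\qquad B^{(k)}=\mathsf B_N(\Omega^{(k-1)}),\qquad \Omega^{(k)}=\Phi(A^{(k)}+B^{(k)}).$$
The scale of $\Omega^{(0)}$ is arbitrary. A *population trajectory* is the same recursion with $\mathsf A,\mathsf B$ and any tie-breaking.

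For the initialization (1) we use $\hat\Omega=\frac{\alpha}{1+\alpha}P_{\hat L}+P_{\hat L^\perp}$, which satisfies (4) with $L=\hat L$. Finally, put
$$\mu(L)=\operatorname{tr}(P_{L^\perp}M)/q,\qquad\mu=\mu(L_*)\ge1.$$

### 4.2 Auxiliary Lemmas

The first lemma bounds the two maps. In it, $\kappa$ may be any upper bound on $\|M\|$.

**Lemma 4.1.** *Let $\Omega\succ0$ and $Q=\Omega_{11}$.*

*(a) We have*
$$\mathsf A(\Omega)^{-1}\preceq\frac{\operatorname{tr}(Q\Gamma)\Gamma^{-1}+2Q}{\delta(d+2)}.$$
*In particular, $Q\preceq u\Gamma^{-1}$ implies $\mathsf A(\Omega)\succeq(\delta/u)\Gamma$.*

*(b) Suppose $\Gamma^{1/2}Q\Gamma^{1/2}\succeq aI+b\Pi$, where $a\ge0$, $b>0$ and $\Pi$ is an orthogonal projector of rank $m$, with $m=d$ or $3\le m<d$. Put $\xi=1$ in the first case and $\xi=(m-2)/d$ in the second. Then $\mathsf A(\Omega)\preceq\delta\Gamma/(a+\xi b)$.*

*(c) If (4) holds, then $\operatorname{tr}(P_{L^\perp}\mathsf B(\Omega))\le q$ and*
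$$\frac{q}{\operatorname{tr}M+2\kappa}M\preceq\mathsf B(\Omega)\preceq\min\Big\{\frac q{q-2},\sqrt{\frac{20}{\mu(L)}}\Big\}M.$$
*If also $q\mu(L)>2\kappa$, then $\mathsf B(\Omega)\preceq qM/(q\mu(L)-2\kappa)$.*

The second lemma describes the population TME. Put $\Delta=(1-\delta)dq/(q+\delta d)$.

**Lemma 4.2.** *There is a multiple $\Omega_*$ of the inverse population TME such that $A_*=\mathsf A(\Omega_*)$ and $B_*=\mathsf B(\Omega_*)$ have the following properties.*

*(a) $M\preceq B_*\preceq\frac q{q-2}M$ and $[B_*]_{22}=M_{22}$.*

*(b) There is $s>0$ with $A_*\succeq s\Gamma$ and $\operatorname{tr}[(I+s\Gamma)^{-1}]\le4\Delta$.*

*(c) If $A_*=s_*I$ and $[M^{-1}]_{11}=S^{-1}I$ for scalars $s_*$ and $S$, then*
$$\frac{S\delta}{1-\delta}<s_*\le\frac D{q-2}\cdot\frac{S\delta}{1-\delta}.$$

The third lemma collects perturbation bounds.

**Lemma 4.3.** *Let $Z=A+B$, where $A\succ0$ is $d\times d$ and $0\prec B\preceq KI$. Let $L$ be a leading $d$-subspace of $Z$.*

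*(a) $\sin\theta_j(L)\le K\sigma_j(A^{-1})$ for all $j$, and $\operatorname{tr}(AR_L)\le K\sum_j\sin\theta_j(L)$.*

*(b) $[\Phi(Z)]_{11}\preceq\gamma\bar\sigma(Z)A^{-1}+R_L$.*

*(c) For every $d$-subspace $L'$ and every $C\succeq0$, $\ |\operatorname{tr}((P_{L'}-P_{L_*})C)|\le\|C\|\sum_j\sin\theta_j(L')$.*

The last lemma passes from the population to finite samples.

**Lemma 4.4.** *Let $\gamma<\delta$, and suppose that the initial matrices converge almost surely to a fixed $\Omega^{(0)}\succ0$. If $\|\Omega^{(k)}_{11}\|\to0$ uniformly over the population trajectories from $\Omega^{(0)}$, then STE succeeds.*

### 4.3 Proof of Theorems 3.1 and 3.2

We work in the tilted model with $1/2\le\sin^2\varphi\le2/3$. When $\Gamma=I$ take $m=d$, and in Theorem 3.2(c) take $m=\lfloor d/2\rfloor$. In either case $\Gamma$ has at least $m$ eigenvalues equal to one and at least $m$ equal to $\kappa_{\rm in}$. Let $\xi$ be as in Lemma 4.1(b), so that $\xi\ge1/7$. Put
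$$\beta=\kappa-1,\qquad c=\beta\sin\varphi\cos\varphi,\qquad c_\eta=c-3\eta\kappa,\qquad 0<\eta\le\frac{\beta}{100\kappa}.$$
Then $0.44\beta\le c_\eta\le\beta/2$. We call $B$ *$\eta$-close* if $(1-\eta)M\preceq B\preceq(1+\eta)M$.

#### 4.3.1 Reduction of the Theorems

**Proposition 4.5.** *Let $q\ge2(d+2)\kappa/\eta$, $0\le\gamma_0\le\gamma$ and $s_1\ge2\kappa$. Assume*
$$[(1+\eta)\delta-(1-\eta)\gamma_0]\,s+7\kappa\delta\le\xi c_\eta^2\qquad\text{for all }s\in[2\kappa,s_1].\tag{5}$$
*Suppose that the initial matrices converge almost surely to $\Omega^{(0)}\in\{\Omega_*,\hat\Omega\}$ and that $\mathsf A(\Omega^{(0)})\prec s_1\Gamma$. Then almost surely, for all large $N$ and then all large $k$, the matrix $B^{(k)}$ is $\eta$-close, $A^{(k+1)}\preceq(1+\eta)\mathsf A(\Omega^{(k)})$, and*
$$\sin\theta_m(L^{(k)})\ge0.11\,\beta/\kappa.$$

*Proof of Theorem 3.1.* Here $c^2=2\beta^2/9$ and $\xi=1$. Take $\gamma_0=\gamma$ and
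$$s_1=\frac{2\kappa(\kappa-34)}{9(1-\gamma)}\ge2\kappa.$$
For $0\le s\le s_1$ we have $(\delta-\gamma)s+7\kappa\delta\le(1-\gamma)s_1+7\kappa<c^2$. Hence (5) holds for a small $\eta$, and we also require $\eta\le1/\kappa$.

For every orthogonal $d\times d$ matrix $O$, the map $\operatorname{diag}(O,\,FOF^\top+I-FF^\top)$ preserves the model. By uniqueness it preserves the population TME. Thus $A_*$ commutes with every $O$, and $A_*=s_*I$.

Moreover, $[M^{-1}]_{11}=(\frac23+\frac1{3\kappa})I$, so $1\le S<3/2$. For large $D$, Lemma 4.2(c) and (3) give
$$\frac{\delta}{1-\delta}<s_*<\frac3{2(1-\delta)}\le s_1.$$
Proposition 4.5 therefore applies.

The matrix $A^{(1)}+B^{(1)}$ is a multiple of the empirical TME, and $(A^{(1)},B^{(1)})\to(A_*,B_*)$. Since $\|B_*\|<2\kappa$, Lemma 4.3(a) proves part (a).

For large $k$, all principal angles of $L^{(k)}$ have sine at least $0.11\cdot49/50>1/10$. Hence $\Omega^{(k)}_{11}\succeq I/100$, and Lemma 4.1(b) gives $A^{(k+1)}\preceq101I$. It follows that
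$$\|A^{(k+1)}+B^{(k+1)}-M\|\le101+\eta\kappa\le102.$$
The leading subspace of $M$ is $L_\dagger$, with eigenvalue gap $\beta$. The Davis–Kahan theorem [10] gives $\sin\angle(L^{(k+1)},L_\dagger)\le2\cdot102/\beta$. ∎

*Proof of Theorem 3.2.* Here $c=\beta/2$. Since $\hat\Omega_{11}\succeq\sin^2\theta\,I$, Lemma 4.1(b) with $a=0$ and $b=\kappa_{\rm in}\sin^2\theta$ gives
$$\mathsf A(\hat\Omega)\preceq\hat s\,\Gamma,\qquad\hat s=\frac{\delta}{\xi\kappa_{\rm in}\sin^2\theta}.$$

For (a), take $\eta=\beta/(100\kappa)$, $\gamma_0=0$ and $s_1=\beta^2/(8\delta)\ge2\kappa$. The left side of (5) is at most $(1.01/8+0.07)\beta^2<(0.47\beta)^2=c_\eta^2$. Also $\hat s\le\beta^2/(9\delta)<s_1$, so Proposition 4.5 applies.

In (b) and (c) we have $56\kappa\delta\le\xi\beta^2$. For (c), this follows from $\beta^2\ge392\kappa$. Therefore
$$\bar s:=\frac{\xi\beta^2/4-7\kappa\delta}{\delta-\gamma}\ge\frac{\xi\beta^2}{8(\delta-\gamma)}>2\kappa.$$
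The assumption on $\theta$ in (b) is exactly $\hat s<\bar s$. In (c) the same inequality follows from $8/(\xi^2\beta^2)\le392/\beta^2<400/\kappa^2$.

Choose $s_1$ strictly between $\max(\hat s,2\kappa)$ and $\bar s$, and take $\gamma_0=\gamma$. Then (5) holds for a small $\eta$, and Proposition 4.5 applies for large $D$. ∎

#### 4.3.2 Proof of Proposition 4.5

The first three steps analyze one iteration. Let $Z=A+B$, where $0\preceq A\preceq s\Gamma$, $s\in[2\kappa,s_1]$ and $B$ is $\eta$-close. Let $L$ be a leading $d$-subspace of $Z$, and put $t=s+2\kappa$.

**First step: $L$ is a graph over $L_*$.** Since $Z\succeq(1-\eta)M$, all eigenvalues of $Z$ are at least $1-\eta$, and the leading $d$ are at least $(1-\eta)\kappa$. Thus $Z\succeq(1-\eta)(I+\beta P_L)$. Compressing to $L_*^\perp$ gives
$$(1-\eta)(1+\beta\sin^2\theta_1(L))\le(1+\eta)(1+2\beta/3).$$
As $\eta\le\min(\beta,1)/100$, we get $\sin^2\theta_1(L)\le3/4$. Hence $L=\{(y,Xy):y\in\mathbb R^d\}$, where $\sigma_j(X)=\tan\theta_j(L)\le\sqrt3$.

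**Second step: a lower bound on $m$ angles.** Invariance of $L$ under $Z$ gives the Riccati equation $Z_{21}+Z_{22}X=X(Z_{11}+Z_{12}X)$. Put $\nu=1+\beta\sin^2\varphi$. Transposing, subtracting $\nu X^\top$ and multiplying by $F$ yields
$$\big(A+B_{11}-\nu I+X^\top B_{21}\big)\,X^\top F=B_{12}F+X^\top(B_{22}-\nu I)F.\tag{6}$$
In the tilted model,
$$M_{12}=cF^\top,\qquad M_{22}F=\nu F,\qquad M_{11}-\nu I=\beta\cos(2\varphi)I.$$
Since $\|B-M\|\le\eta\kappa$, the right side of (6) is within $3\eta\kappa$ of $cI$. Its smallest singular value is therefore at least $c_\eta$.

The first factor on the left differs from $A$ by at most
$$\beta/3+\eta\kappa+\sqrt3(c+\eta\kappa)\le1.25\beta.$$
Because $A\preceq s\Gamma$, the $(d-m+1)$-th singular value of this factor is at most $s+1.25\beta$.

The product inequality $\sigma_{i+j-1}(CC')\le\sigma_i(C)\sigma_j(C')$ [11, Theorem 3.3.16] now gives $\tan\theta_m(L)\ge c_\eta/(s+1.25\beta)$. Using $\sin\vartheta\ge\tan\vartheta/(1+\tan\vartheta)$, we obtain
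$$\sin\theta_m(L)\ge c_\eta/t.\tag{7}$$

**Third step: the inlier part decreases.** We have $\gamma\bar\sigma(Z)\ge(1-\eta)\gamma_0$. Comparing eigenvalues in an eigenbasis of $Z$ shows that
$$\Phi(Z)\succeq(1-\eta)\gamma_0(Z+\kappa I)^{-1}+(1-\gamma_0/\kappa)P_{L^\perp}.$$
Since $\|B_{11}\|\le1+\beta/2+\eta\kappa\le\kappa$ and $\Gamma\succeq I$,
$$[(Z+\kappa I)^{-1}]_{11}\succeq(Z_{11}+\kappa I)^{-1}\succeq\Gamma^{-1}/t.$$
By (7) and $\Gamma\succeq I$, the matrix $\Gamma^{1/2}R_L\Gamma^{1/2}$ has $m$ eigenvalues at least $c_\eta^2/t^2$. Lemma 4.1(b) gives
$$(1+\eta)\mathsf A(\Phi(Z))\preceq f(s)\Gamma,\qquad f(s)=\frac{(1+\eta)\delta t^2}{(1-\eta)\gamma_0t+\xi(1-\gamma_0/\kappa)c_\eta^2}.\tag{8}$$
The inequality $f(s)<s$ is equivalent to
$$(1+\eta)\delta t^2/s-(1-\eta)\gamma_0t+\gamma_0\xi c_\eta^2/\kappa<\xi c_\eta^2.$$
It follows from (5), because $t^2/s\le s+6\kappa$, $6(1+\eta)<7$ and $\xi c_\eta^2/\kappa\le2(1-\eta)\kappa$.

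**Fourth step: iteration on a finite sample.** Every $\Phi(Z)$ considered above lies in the compact set
$$\Big\{\Omega:\ \frac{\gamma(1-\eta)}{s_1\kappa_{\rm in}+2\kappa}\,I\preceq\Omega\preceq I\Big\}.$$
We have $\operatorname{tr}M=q+d\kappa$ and $q\ge2(d+2)\kappa/\eta$. By Lemma 4.1(c), $\mathsf B(\Omega)$ is $(\eta/2)$-close whenever (4) holds. By Lemma 4.2(a), so is $B_*$.

Uniform convergence now implies the following, almost surely for all large $N$. For all these $Z$ at once, $\mathsf B_N(\Phi(Z))$ is $\eta$-close and $\mathsf A_N(\Phi(Z))\preceq(1+\eta)\mathsf A(\Phi(Z))$. In addition, $B^{(1)}$ is $\eta$-close and $A^{(1)}\preceq s_1\Gamma$.

Define $s_{k+1}=\max\{2\kappa,f(s_k)\}$. By (8) and induction, every $B^{(k)}$ is $\eta$-close and $A^{(k)}\preceq s_k\Gamma$. The continuous function $s-f(s)$ is positive on $[2\kappa,s_1]$, so $s_k=2\kappa$ for all large $k$. Then (7) gives $\sin\theta_m(L^{(k)})\ge c_\eta/(4\kappa)\ge0.11\beta/\kappa$. ∎

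### 4.4 Proof of Theorem 3.3

#### 4.4.1 Reduction of the Theorem

Put
$$K=\frac{5\kappa}{\sqrt\mu},\qquad p=\min(d,q),\qquad\epsilon=\frac{\delta-\gamma}5,\qquad\psi(s)=\sum_{j=1}^p\min\Big\{1,\frac{K\sigma_j(\Gamma^{-1})}s\Big\}.$$
Call a pair $(A,B)$ *$s$-admissible* if
$$A\succeq s\Gamma,\qquad0\prec B\preceq KI,\qquad\bar\sigma(A+B)\le1+\epsilon,\qquad K\psi(s)\le\epsilon p.$$
The last condition controls the sum of the principal angles. For large $p$ it allows some of them to be large, and this is what removes $\kappa_{\rm in}$.

**Proposition 4.6.** *Let $(A,B)$ be $s$-admissible, $\Omega=\Phi(A+B)$ and $\rho=\delta/(\gamma+4\epsilon)>1$. Then $\|\Omega_{11}\|\le(d+2)/s$, and $(\mathsf A(\Omega),\mathsf B(\Omega))$ is $\rho s$-admissible.*

By this proposition and Lemma 4.4, it suffices to show that the first population pair is admissible after rescaling.

We use the following estimate. Suppose $\Omega\succ0$ satisfies (4), and put $\tau=q^{-1}\sum_j\sin\theta_j(L)$. If $K\tau\le1$, then
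$$\|\mathsf B(\Omega)\|\le K,\qquad\bar\sigma(\mathsf A(\Omega)+\mathsf B(\Omega))\le1+K\tau.\tag{9}$$
Indeed, Lemma 4.3(c) gives $\mu(L)\ge\mu-\kappa\tau\ge\mu-\sqrt\mu/5\ge4\mu/5$. The first bound then follows from Lemma 4.1(c). The same two lemmas give
$$\operatorname{tr}[\mathsf B(\Omega)]_{22}\le\operatorname{tr}(P_{L^\perp}\mathsf B(\Omega))+Kq\tau\le q(1+K\tau),$$
which implies the second.

**The TME initialization.** Let $s$ be as in Lemma 4.2(b). We show that $(A_*/\mu,B_*/\mu)$ is $(s/\mu)$-admissible. Lemma 4.2(a) gives $\|B_*/\mu\|\le3\kappa/\mu\le K$ and $\bar\sigma((A_*+B_*)/\mu)\le1$.

We also have $\Delta\le(1-\delta)p/\delta$ and $K(1+K\mu)\le30\kappa^2$. The inequality $\min\{1,y/a\}\le(1+y)/(1+a)$ and the hypothesis of part (a) yield
$$K\psi(s/\mu)\le K(1+K\mu)\operatorname{tr}[(I+s\Gamma)^{-1}]\le\frac{120\kappa^2(1-\delta)}\delta\,p\le\epsilon p.$$

**The initialization (1).** Put $u=\sin^2\angle(\hat L,L_*)+\alpha$. Then $\hat\Omega_{11}\preceq uI\preceq u\kappa_{\rm in}\Gamma^{-1}$, so $\mathsf A(\hat\Omega)\succeq\delta\Gamma/(u\kappa_{\rm in})$. Also $K\tau\le5\kappa\sqrt u<1/2$.

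Take $s=2\delta/(3u\kappa_{\rm in})$. By (9), the pair $\frac23(\mathsf A(\hat\Omega),\mathsf B(\hat\Omega))$ satisfies the first three conditions of $s$-admissibility. The fourth follows from the hypothesis of part (b):
$$K\psi(s)\le\frac{pK^2}s\le\frac{37.5\,\kappa^2\kappa_{\rm in}u}{\delta}\,p\le\epsilon p.$$

#### 4.4.2 Proof of Proposition 4.6

Let $L$ be the leading subspace used in $\Omega$. By Lemma 4.3(a), $\sum_j\sin\theta_j(L)\le\psi(s)$. Hence $K\tau\le\epsilon$, and (9) gives the second and third admissibility conditions for the new pair.

The same lemma gives
$$s\operatorname{tr}(\Gamma R_L)\le\operatorname{tr}(AR_L)\le K\psi(s)\le\epsilon d.$$
A positive semidefinite matrix is bounded by its trace times $I$, so $R_L\preceq(\epsilon d/s)\Gamma^{-1}$. By Lemma 4.3(b),
$$\Omega_{11}\preceq\frac{\gamma(1+\epsilon)}s\Gamma^{-1}+R_L.$$
This proves the bound on $\|\Omega_{11}\|$. Substituting into Lemma 4.1(a) gives
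$$\mathsf A(\Omega)^{-1}\preceq\frac{(d+2)\gamma(1+\epsilon)+3\epsilon d}{\delta(d+2)s}\,\Gamma^{-1}\preceq\frac{\gamma+4\epsilon}{\delta s}\,\Gamma^{-1}.$$
Thus $\mathsf A(\Omega)\succeq\rho s\Gamma$. Finally, $\psi(\rho s)\le\psi(s)$. This proves the proposition and Theorem 3.3. ∎

### 4.5 Proof of Proposition 3.5

Now let $c=\|M_{12}\|$, and define $\eta$-closeness to $M$ as before, for $0<\eta<1$. We have $\operatorname{tr}M\le q\mu+d\kappa$ and $q\mu(L)\ge q\mu-d\kappa$. By Lemma 4.1(c), $\mu\mathsf B(\Omega)$ is $\eta$-close whenever (4) holds and $D\ge D_0(\eta,d,\kappa)$. By Lemma 4.2(a), so is $B_*$.

Let $Z=A+B$ with $A\succeq sI$, $s>4\kappa$ and $B$ $\eta$-close. Then $\bar\sigma(Z)\le(1+\eta)\mu$. The block Davis–Kahan bound [5, Lemma 4.6], valid when $\sigma_d(Z_{11})>\|Z_{22}\|$, gives
$$\sin\theta_1(L)\le\frac{\|Z_{12}\|}{\sigma_d(Z_{11})-\|Z_{22}\|}\le\frac{c+\eta\kappa}{s-2\kappa}.$$
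Lemmas 4.3(b) and 4.1(a), together with $(s-2\kappa)^2\ge s(s-4\kappa)$ and $\mu\ge1$, yield
$$\mu\,\mathsf A(\Phi(Z))\succeq\frac{\delta s}{(1+\eta)\gamma+(c+\eta\kappa)^2/(s-4\kappa)}\,I.\tag{10}$$

Suppose that the initial value of $s$ satisfies
$$s\ge(1+\zeta)\Big(4\kappa+\frac{c^2}{\delta-\gamma}\Big)\tag{11}$$
for some $\zeta>0$ independent of $M$ and $D$. Since $c\le\kappa$, one small $\eta$ keeps the denominator in (10) uniformly below $\delta$. The pairs $\mu(A^{(k)},B^{(k)})$ then have geometrically growing values of $s$, so $\Omega^{(k)}_{11}\to0$ and Lemma 4.4 applies. It remains to verify (11).

In (b), the first pair $\mu(\mathsf A(\hat\Omega),\mathsf B(\hat\Omega))$ allows $s=\delta/u$. Since $c\le\|M-\frac{\kappa+1}2I\|\le(\kappa-1)/2$, the hypothesis on $u$ gives (11).

In (a), the first pair $(A_*,B_*)$ allows $s=S\delta/(1-\delta)$, where $S=1/[M^{-1}]_{11}\ge1$. Put $y=M_{11}-1$. The standard inequalities $(\kappa I-M)(M-I)\succeq0$ and $\kappa M^{-1}\preceq(\kappa+1)I-M$ give $c^2\le y(\kappa-y)$ and $1/S\le(\kappa-y)/\kappa$. Hence
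$$\frac{c^2}S\le\frac{y(\kappa-y)^2}\kappa\le\frac{4\kappa^2}{27},\qquad\text{so}\qquad4\kappa+\frac{c^2}{\delta-\gamma}\le S\,\frac{4\kappa(\kappa+27)}{27(\delta-\gamma)}.$$
The hypothesis on $\delta$ now gives (11). ∎

## 5 Conclusion

In the large-sample Gaussian model with $D-d\ge3$, the worst-case window of TME+STE has order $(1-\gamma)/\kappa^2$ for $\kappa\ge50$. The worst-case basin radius has order $\sqrt{\delta(\delta-\gamma)}/(\kappa\sqrt{\kappa_{\rm in}})$ for $\kappa\ge400$. In the examples, the obstruction comes from flattening the trailing eigenvalues when the outliers correlate $L_*$ with its complement. These are limits of STE, and they do not imply that recovery is hard in this model.

Our counterexamples need $D$ to be large compared with $d\kappa$. The optimal dependence on $\kappa$ in small codimension remains open, as does the leading constant of the window for $d>1$.

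## Appendix A: Proofs of the Auxiliary Lemmas

We use the standard identity $\mathbb E[\chi_n^2h(\chi_n^2)]=n\,\mathbb E\,h(\chi_{n+2}^2)$. Let $g\sim\mathcal N(0,I_n)$, and let $W\succeq0$ be positive definite or of rank at least three. Put
$$Y=g^\top Wg,\qquad G(W)=\mathbb E\frac{gg^\top}Y,\qquad\phi(t)=\mathbb E\frac1{Y+t\chi_2^2},$$
with $\chi_2^2$ independent of $g$. By sign symmetry, $G(W)$ is diagonal in an eigenbasis of $W$. Applying the identity to each squared coordinate gives
$$G(W)=\phi(W)\preceq\mathbb E[1/Y]\,I.\tag{12}$$

**Proof of Lemma 4.1.** We have
$$\mathsf A(\Omega)=\delta d\,\Gamma^{1/2}G(\Gamma^{1/2}Q\Gamma^{1/2})\Gamma^{1/2},\qquad\mathsf B(\Omega)=q\,M^{1/2}G(M^{1/2}\Omega M^{1/2})M^{1/2}.$$

(a) Let $v=g/\|g\|$, written in an eigenbasis of $W$ with eigenvalues $w_i$. Then $\mathbb Ev_i^2=1/n$ and $\mathbb E[v_i^2\,v^\top Wv]=(\operatorname{tr}W+2w_i)/(n(n+2))$. Cauchy–Schwarz gives $G(W)_{ii}\ge(\mathbb Ev_i^2)^2/\mathbb E[v_i^2\,v^\top Wv]$, that is,
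$$G(W)^{-1}\preceq\frac n{n+2}\big(\operatorname{tr}(W)I+2W\big).\tag{13}$$
Take $n=d$ and conjugate by $\Gamma^{-1/2}$.

(b) By monotonicity it suffices to bound $G(aI+b\Pi)$. The case $m=d$ is immediate.

Otherwise, use a basis adapted to $\Pi$, and regard $d\,v_i^2$ as a probability density. Under this density, $\|\Pi v\|^{-2}$ has mean
$$d\,\mathbb E\frac{g_i^2}{\|\Pi g\|^2}\le\frac d{m-2}=\frac1\xi.$$
The function $y\mapsto1/(a+b/y)$ is increasing and concave. Jensen's inequality gives $d\,G(aI+b\Pi)_{ii}\le1/(a+\xi b)$.

(c) The trace bound follows from $\operatorname{tr}(\Omega\,\mathsf B(\Omega))=q$. The lower bound follows from $\mathsf B(\Omega)\succeq\mathsf B(I)$ and (13) with $W=M$.

For the upper bounds take $W=M^{1/2}P_{L^\perp}M^{1/2}$. Its $q$ nonzero eigenvalues $w_j$ lie in $[1,\kappa]$ and have mean $\mu(L)$. By monotonicity and (12), $\mathsf B(\Omega)\preceq JM$, where
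$$J=q\,\mathbb E[1/Y]=\frac q2\int_0^\infty\prod_{j=1}^q(1+tw_j)^{-1/2}\,dt.$$
Since $w_j\ge1$, we have $J\le q/(q-2)\le3$. Since $1+tw_j\ge(1+t\kappa)^{w_j/\kappa}$, we have $J\le q/(q\mu(L)-2\kappa)$ when the denominator is positive.

Expanding the product also gives $\prod_j(1+tw_j)\ge(1+t)^{q-1}\,tq(\mu(L)-1)$. In terms of the beta function,
$$J^2(\mu(L)-1)\le\frac q4\,\mathrm{Beta}\Big(\frac12,\frac{q-2}2\Big)^2\le\frac{\pi q(q-1)}{2(q-2)^2}\le3\pi.$$
Here we used $\mathrm{Beta}(\frac12,a)^2\le\pi(a+\frac12)/a^2$, which follows from log-convexity of the gamma function. Adding $J^2\le9$ gives $J^2\mu(L)<20$. ∎

**Proof of Lemma 4.2.** Let $\Sigma_*$ be the population TME and $\Omega_*=\frac{q+\delta d}D\Sigma_*^{-1}$. The limiting inlier fraction is $\delta d/(q+\delta d)$, so the fixed-point equation reads $\Sigma_*=A_*+B_*$.

(a) Apply $M^{-1/2}$ to the data, and put $\tilde L=M^{-1/2}L_*$. The whitened model is invariant under orthogonal maps that fix $\tilde L$ pointwise. By uniqueness, its inverse TME $W=M^{1/2}\Sigma_*^{-1}M^{1/2}$ commutes with these maps. So $W$ preserves $\tilde L$ and is scalar on $\tilde L^\perp$. Scale $\Sigma_*$ so that this scalar is one.

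By (12), $\tilde B=M^{-1/2}B_*M^{-1/2}$ is a multiple of $\phi(W)$. The inliers contribute nothing on $\tilde L^\perp$, so $\tilde B=W^{-1}=I$ there. Hence $\tilde B=\phi(W)/\phi(1)$. It also follows that $B_*-M$ has range in $L_*$, so $[B_*]_{22}=M_{22}$.

Since $\tilde B\preceq W^{-1}$, every eigenvalue $w$ of $W$ satisfies $w\phi(w)\le\phi(1)$. The function $t\phi(t)$ is strictly increasing, so $w\le1$. As $\phi$ is decreasing,
$$I\preceq\tilde B\preceq\frac{\phi(0)}{\phi(1)}I.$$
Write $Y=\chi_q^2+Y'$ with independent summands. Then
$$(q-2)\phi(0)=\mathbb E\frac{\chi_{q-2}^2}{\chi_{q-2}^2+Y'}\le\mathbb E\frac{\chi_q^2}{\chi_q^2+Y'}=q\,\phi(1),$$
which proves (a).

(b) Let $C=([B_*^{-1}]_{11})^{-1}$, so that $C\succeq I$ and $[\Sigma_*^{-1}]_{11}=(A_*+C)^{-1}$. The identity $\operatorname{tr}([\Omega_*]_{11}A_*)=\delta d$ becomes
$$\operatorname{tr}[(A_*+C)^{-1}A_*]=\frac{D\delta d}{q+\delta d}=d-\Delta.\tag{14}$$
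Since $C\succeq I$, this implies $\operatorname{tr}[(I+A_*)^{-1}]\le\Delta$.

Put $H=A_*^{-1}$ and $1/s=\|\Gamma^{1/2}H\Gamma^{1/2}\|$, so that $A_*\succeq s\Gamma$. We have $[\Omega_*]_{11}\preceq\frac{\delta d}{d-\Delta}H$. Insert this in Lemma 4.1(a), conjugate by $\Gamma^{1/2}$ and take norms:
$$\frac{(d-\Delta)(d+2)}{d\,s}\le\operatorname{tr}(\Gamma H)+\frac2s.$$
Therefore $d-s\operatorname{tr}(\Gamma H)\le(d+2)\Delta/d\le3\Delta$. With $H_+=(s\Gamma)^{-1}\succeq H$, we conclude that
$$\begin{aligned}\operatorname{tr}[(I+s\Gamma)^{-1}]&=\operatorname{tr}[(I+H_+)^{-1}H]+\operatorname{tr}[(I+H_+)^{-1}(H_+-H)]\\&\le\operatorname{tr}[(I+H)^{-1}H]+\operatorname{tr}[H_+^{-1}(H_+-H)]\le\Delta+3\Delta.\end{aligned}$$

(c) By (a), $SI\preceq C\preceq\frac q{q-2}SI$. By (14), $\operatorname{tr}[(s_*I+C)^{-1}C]=\Delta$. Hence
$$S\le\frac{s_*}{d/\Delta-1}\le\frac{qS}{q-2}.$$
The claim follows from $d/\Delta-1=\delta D/(q(1-\delta))$. ∎

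**Proof of Lemma 4.3.** (a) Let the columns of $V$ be orthonormal eigenvectors spanning $L^\perp$, with $ZV=V\Lambda$. Let $V_1$ be the $L_*$ block of $V$. Then $R_L=V_1V_1^\top$, and $0\preceq\Lambda\preceq KI$ by Weyl's inequality. The identity
$$\operatorname{diag}(A,0)V=V\big(\Lambda-\tfrac K2I\big)-\big(B-\tfrac K2I\big)V$$
gives $\|AV_1\|\le K$. Therefore $\sigma_j(V_1)\le K\sigma_j(A^{-1})$ and $\operatorname{tr}(V_1^\top AV_1)\le K\sum_j\sigma_j(V_1)$.

(b) We have $\Phi(Z)\preceq\gamma\bar\sigma(Z)Z^{-1}+P_{L^\perp}$ and $[Z^{-1}]_{11}=(A+B_{11}-B_{12}B_{22}^{-1}B_{21})^{-1}\preceq A^{-1}$.

(c) The nonzero eigenvalues of $P_{L'}-P_{L_*}$ are the nonzero values among $\pm\sin\theta_j(L')$. Its positive and negative parts thus each have trace $\sum_j\sin\theta_j(L')$, which gives the bound. ∎

**Proof of Lemma 4.4.** By Theorem 2.1 and the limits recalled after it, there is a constant $C$ with the following property. Almost surely for all large $N$, STE converges linearly from every $\Sigma$ with $\kappa_1(\Sigma)\ge C\kappa_2(\Sigma)$.

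Along a population trajectory, Lemma 4.1(c) gives $bI\preceq B^{(k)}\preceq3\kappa I$ for $k\ge2$, where $b=q/((D+2)\kappa)$. The matrix $\Sigma=(\Omega^{(k)})^{-1}$ has $\sigma_D(\Sigma)=1$ and satisfies $\Sigma\preceq I+(A^{(k)}+B^{(k)})/(\gamma b)$. Hence $\kappa_2(\Sigma)\le1+3\kappa/(\gamma b)$, and
$$\frac{\kappa_1(\Sigma)}{\kappa_2(\Sigma)}=\frac1{\|\Omega^{(k)}_{11}\|\,\kappa_2(\Sigma)^2}\longrightarrow\infty.$$
Fix $k$ such that this ratio is at least $2C$ on every population trajectory.

Work on the almost sure event on which the empirical maps and the initial matrices converge. Suppose the empirical ratio at step $k$ is below $C$ for infinitely many $N$. Pass to a subsequence along which the eigenvector bases chosen in the first $k$ steps converge.

By locally uniform convergence of $\mathsf A_N$ and $\mathsf B_N$, and induction on the step, these $k$ iterates converge to those of a population trajectory. Its ratio at step $k$ is at most $C$, a contradiction. So for all large $N$, Theorem 2.1 applies from step $k$ onward. ∎
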